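# Uncomputability of Finite Well-Founded Models and the Limits of Bounded Term-Size in Probabilistic Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic logic program with function symbols has an infinite grounding, so exact inference needs a finiteness condition. Riguzzi and Swift proposed conditions on the well-founded model: first bounded term-size, later finiteness of the set of true or undefined atoms. They stated that tabling with subgoal abstraction terminates under these conditions, assuming fixed-order stratification for the first.

We show that no correct evaluation method has these guarantees. For safe programs with a finite well-founded model, the truth of an atom is $\Pi^0_1$-complete. Every procedure that is correct on such programs diverges on some locally stratified program with a single true atom. Bounded term-size queries to stratified programs define exactly the $\Delta^0_2$ sets. For safe Logic Programs with Annotated Disjunctions (LPADs) with rational annotations, whose worlds have finite but possibly three-valued models, the query probabilities are exactly the right-c.e. reals in $[0,1]$.

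We also give a sharp quantitative form of their theorem on finite explanations. Suppose that every world has a two-valued model with at most $k$ true atoms. For a fixed bound on head length and a fixed bound $b\ge2$ on body length, the largest possible number of models is $k^{(b+o(1))k}$, however large the program is.

## 1 Introduction

Under the distribution semantics (Sato 1995), a program describes a random normal program, called a world, and a query asks for the probability that an atom is true in it. Function symbols are needed to model time, sequences and other unbounded structures. With them, a query may have infinitely many explanations, and its evaluation may not stop.

Riguzzi and Swift (2013; 2014) addressed both problems by restricting the well-founded model instead of the syntax. We examine three of their statements.

- **(F)** In a sound bounded term-size LPAD, every atom has a finite covering set of finite explanations (2013, Theorem 2).
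- **(T1)** A bounded term-size query to a fixed-order dynamically stratified program has a finite SLG evaluation with term-depth abstraction (2013, Theorem 3). The termination of their inference algorithm PITA is derived from this (2013, Theorem 4).
- **(T2)** SLG resolution with subgoal abstraction terminates correctly on programs whose well-founded model has finitely many true or undefined atoms (2014). Kifer and Swift (2026, Section 9.1) give it in this form as a guarantee of the ErgoAI system.

In this paper we ask how far such statements can go. We find that (T1) and (T2) are false, and that no other algorithm can make them true. The reason is that these conditions leave the false atoms unconstrained, and false atoms can carry out an arbitrary computation. We determine the exact degree of unsolvability, both for programs and for queries.

For (F), we show that soundness cannot be traded for finite three-valued models, since probabilities then need not even be computable. With soundness, we bound the number of models in terms of the number of true atoms per world and the clause length alone. An acyclic LPAD attains the leading term of the exponent.

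Section 2 fixes the terminology. Sections 3 and 4 treat termination for programs and for queries. Section 5 characterizes the probabilities that arise without soundness, and Section 6 counts models and explanations. Section 7 reviews related work and Section 8 concludes. The theorems are proved in the appendices.

## 2 The Distribution Semantics and Bounded Term-size

An *LPAD* (Vennekens et al. 2004) is a finite set of clauses
$$H_1:\alpha_1\vee\dots\vee H_n:\alpha_n\leftarrow L_1,\dots,L_m$$
with $\sum_i\alpha_i\le1$. If the sum is less than 1, the head has an extra element *null*. A clause is *disjunctive* unless $n=1$ and $\alpha_1=1$. A *program* is an LPAD with no disjunctive clause. An LPAD is *definite* if it has no negative literal. It is *safe* if every variable of a clause occurs in a positive body literal of that clause.

An *atomic choice* selects a head element for one ground clause. A *world* makes an atomic choice for every ground clause. We also regard it as a ground program, omitting the clauses that select *null*. The choices are independent, and $P(A)$ is the measure of the set of worlds in which $A$ is true.

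An *explanation* for $A$ is a consistent set of atomic choices such that $A$ is true in every world containing it. A set of explanations is *covering* if every world in which $A$ is true contains one of them. It is *mutually incompatible* if no world contains two.

We describe the well-founded model by the alternating fixpoint (Van Gelder 1993). For a set $S$ of ground atoms, the *reduct* by $S$ deletes the ground clauses that negate an atom of $S$ and erases the remaining negative literals. Let $\Gamma(S)$ be its least model. The operator $\Gamma$ reverses inclusions. Put
$$\mathit{Tr}=\operatorname{lfp}(\Gamma^2),\qquad \mathit{Nf}=\Gamma(\mathit{Tr}).$$
Then $\mathit{Tr}\subseteq\mathit{Nf}$. Atoms in $\mathit{Tr}$ are true, atoms outside $\mathit{Nf}$ are false, and the rest are undefined. We call the well-founded model *finite* if $\mathit{Nf}$ is finite.

A program is *dynamically stratified* iff $\mathit{Tr}=\mathit{Nf}$ (Przymusinski 1989). In that case $\mathit{Tr}$ is its only *stable model*, that is, the only solution of $\Gamma(M)=M$. An LPAD is *sound* if all its worlds are dynamically stratified.

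*Fixed-order* dynamic stratification (Sagonas et al. 2001) allows a literal to falsify a body only after the literals to its left have been found true. This is no restriction for bodies with one literal.

A program is *locally stratified* if its ground atoms can be assigned strata so that each head is at least as high as its positive body atoms and higher than its negated ones. It is *stratified* if the stratum can be made to depend only on the predicate.

A program is *bounded term-size* if the substitutions that derive true atoms in Przymusinski's iterated fixpoint have bounded size. An LPAD is bounded term-size if all its worlds are. We need only two facts (cf. Riguzzi and Swift 2013, Theorem 1). Bounded term-size implies that $\mathit{Tr}$ is finite. For safe clauses the converse holds, because each variable is bound to a subterm of a true atom.

The *search space* of a ground atom $Q$ in a program is the least set that contains $Q$ and, with the head of any ground clause, all its body atoms. The ground clauses with head in this set determine the truth values of its atoms. The *query* $Q$ is bounded term-size if these clauses form a bounded term-size program.

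We write $n$ for the term $s^n(0)$.

## 3 Termination for Programs with Finite Models

Subgoal abstraction (Tamaki and Sato 1986) replaces a large subgoal by a more general one, so that only finitely many tables are created. It does not keep those tables finite.

**Example 1.** Consider the safe program
$$
\begin{array}{ll}
q\leftarrow\neg p(1). \qquad& p(s(s(X)))\leftarrow p(X).\\
p(0)\leftarrow\neg q. & p(X)\leftarrow p(s(s(X))).
\end{array}
$$
The atoms $p(n)$ with $n$ odd form an unfounded set. Hence $q$ is true and every other atom is false.

Suppose that a finite SLG evaluation (Chen and Warren 1996), with any subgoal abstraction, establishes $q$. Take the first forest in which $p(1)$ is completely evaluated and has failed. At this point $q$ has no unconditional answer.

No $p$-atom is true, so no subgoal for $p$ completes early. Therefore, if the completely evaluated subgoals cover $p(n)$, they also cover $p(n+2)$ and, for $n\ge2$, $p(n-2)$. So they cover all odd numbers. As they are finitely many, one is non-ground, and so they cover all even numbers as well.

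Complete evaluation now requires delaying $\neg q$ and returning the resulting conditional answers $p(0),p(2),p(4),\dots$. None of these can be removed before $q$ succeeds. The forest is thus infinite, a contradiction. ∎

The example locates the gap in the proof of (T1). That proof uses the fact that fixed-order stratified programs can be evaluated without conditional answers, and abstraction destroys this property.

The following lemma isolates the mechanism. It also shows that Example 1 meets the hypotheses of (T1) and (T2).

**Lemma 1.** Let $D$ be a set of ground clauses $A\leftarrow B$, with $A$ and $B$ atoms other than $q$. Let $a,z$ be atoms other than $q$, let $R$ be the least model of $D\cup\{a\}$, and let
$$D[a,z]=D\cup\{\,a\leftarrow\neg q,\ \ q\leftarrow\neg z\,\}.$$

1. If $z\notin R$, then $q$ is true and all other atoms are false. Moreover, $D[a,z]$ is locally stratified with three strata and fixed-order dynamically stratified.
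2. If $z\in R$, then no atom is true, and the undefined atoms are those of $R\cup\{q\}$.

Now let $R$ be the run of a machine and $z$ its final configuration. A halting run leaves finitely many undefined atoms. An infinite run makes $q$ true and thereby erases itself. The model is finite in both cases.

**Theorem 1.** There is a computable sequence $P_0,P_1,\dots$ of safe programs with finite well-founded models such that:

1. the set $\{x: q\text{ is true in }P_x\}$ is $\Pi^0_1$-complete;
2. if $q$ is true in $P_x$, then all other atoms are false, and $P_x$ is locally stratified with three strata and fixed-order dynamically stratified;
3. each $P_x$ uses only the function symbols $0$ and $s$, has one literal per body, and has two negative literals, both ground.

Conversely, for safe programs with a finite well-founded model, it is semi-decidable that a given ground atom is not true.

**Corollary 1.** Suppose that a procedure never gives a wrong truth value on a safe program with a finite well-founded model. Then it fails to answer the query $q$ for infinitely many of the programs in item 2. In particular, (T1) and (T2) are false.

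### 3.1 Conditions under which Termination Holds

Theorem 1 is sharp in three respects.

**Proposition 1.** There is a procedure for computing the well-founded model that is correct on all safe programs. It terminates whenever the model is finite and one of the following holds:

- (a) the program is stratified;
- (b) it is locally stratified with two strata;
- (c) at most one atom occurs negated in its grounding.

Corollary 1 concerns procedures that, like SLG, must also be correct on three-valued inputs. A procedure allowed to *assume* that the finite model is two-valued can simply search for a finite stable model. For bounded term-size queries, that assumption no longer helps.

## 4 The Power of Bounded Term-size Queries

A query is *finitely recursive* if its search space is finite (Baselice et al. 2009). Such queries to stratified programs are decidable (Alviano et al. 2010). Riguzzi and Swift (2013, Section 4.2) observe that bounded term-size queries are more general. The next theorem measures the difference. Recall that the $\Delta^0_2$ sets are those decidable with an oracle for the halting problem.

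**Theorem 2.** For $S\subseteq\mathbb N$, the following are equivalent.

1. $S$ is $\Delta^0_2$.
2. $S=\{n: q(n)\text{ is true}\}$ for a dynamically stratified program in which every query $q(n)$ is bounded term-size.
3. The same holds for a safe, stratified and fixed-order dynamically stratified program with one negative literal, in which *every* ground atomic query is bounded term-size.

Definite programs in which every ground atomic query is bounded term-size define exactly the computably enumerable (c.e.) sets.

The idea is to make each configuration of a machine depend on its successor. The search space of a configuration is then its run, which is either finite or entirely false.

A program is an LPAD in which every probability is 0 or 1. So, even for one fixed definite program, no algorithm approximates the probabilities of bounded term-size queries with error less than $1/2$. The termination guarantee stated for PITA is therefore out of reach of any algorithm that receives the program and the query.

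## 5 Probabilities over Finite Three-valued Models

One might try to extend (F) by allowing finitely many undefined atoms in each world. With rational annotations, the conclusion of (F) would make every probability rational.

A real is *right-c.e.* if it is the limit of a computable non-increasing sequence of rationals.

**Theorem 3.** For $r\in[0,1]$, the following are equivalent.

1. $r$ is right-c.e.
2. $r=P(q)$ for a ground atom $q$ in a safe LPAD with rational annotations, all of whose worlds have finite well-founded models.

The LPAD can be chosen with at most one true atom in each world, and is then bounded term-size.

For instance, $P(q)$ can be the noncomputable number $1-\Omega$, where $\Omega$ is the halting probability of Chaitin (1975).

## 6 Counting Models and Explanations

We now return to sound LPADs. Call a set of atoms a *model* of an LPAD if it is the set of true atoms of some world. The argument for (F) shows that there are finitely many models, but gives no bound.

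Suppose that each world has at most $k$ true atoms. This alone does not bound the number of models: the clauses
$$a_i:\tfrac12\leftarrow\neg a_1,\dots,\neg a_{i-1}\qquad(1\le i\le n)$$
have $n+1$ models with $k=1$. Once the clause length is bounded, however, the size of the program becomes irrelevant.

Say that a ground LPAD has *separate heads* if each head atom of a disjunctive clause has no other occurrence in any head.

**Theorem 4.** Let $T$ be a sound ground LPAD, possibly with countably many clauses. Suppose that bodies have at most $b$ literals, heads have at most $h$ atoms besides *null*, and each world has at most $k\ge1$ true atoms. Then $T$ has at most
$$N=\Bigl(e\,(h+1)\Bigl(1+h\tbinom{2k+b}{b}\Bigr)\Bigr)^{k}$$
models. If $T$ is definite, the binomial coefficient can be replaced by 2. If $T$ has separate heads, every atom has a covering set of at most $N$ finite, mutually incompatible explanations.

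The theorem applies to the grounding of an LPAD whether or not it is safe. For fixed $b$ and $h$ it gives $k^{(b+o(1))k}$ models in general, and $2^{O(k)}$ without negation. The larger bound is attained.

**Theorem 5.** Fix $b\ge2$. For all large $k$ there is a finite acyclic ground LPAD with separate heads that satisfies the hypotheses of Theorem 4 with $h=1$ and has $k^{(b-o(1))k}$ models. It has an atom for which every covering set contains at least $k^{(b-o(1))k}$ explanations.

In the construction, almost $k$ slots are each filled from a list of about $k^b$ candidates. As soon as a slot is filled twice, $o(k)$ atoms switch off all later candidates.

## 7 Related Work

The closest earlier lower bound is due to Gerlach et al. (2024, Theorem 5). They show that the existence of a stable model is undecidable for programs with finitely many stable models, all finite. Their hypothesis allows infinitely many undefined atoms, so their theorem does not conflict with (T2). Theorem 1 gives their conclusion under the stronger hypothesis of a finite well-founded model. Indeed, after adding $f\leftarrow q,\neg f$ to $P_x$, the well-founded model is still finite, and a stable model exists exactly in case 2 of Lemma 1, where $R$ is one. The search for finite stable models mentioned in Section 3.1 also appears in their paper.

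Without finiteness assumptions, the complexity of stratified programs and of the well-founded semantics is known (Apt and Blair 1990; Schlipf 1995). Riguzzi (2016) shows that query probabilities can be defined without finite explanations; this concerns measurability, not computation. The termination theorem of Chen and Warren (1996) uses a different notion of bounded term size and is unaffected by our results.

Several of our tools are standard. Computation with one-literal bodies goes back at least to Šebelík and Štěpánek (1982). Computations are encoded in the ground dependency graph in the study of local stratification (Cholak and Blair 1994). The pairs in Lemma 2 below are the three-valued stable models of Przymusinski (1990). The random marking in Appendix D follows the usual probabilistic argument for set-pair inequalities (see Tuza 1987). Cholewiński and Truszczyński (1999) bound the number of stable models by the size of the program, whereas Theorem 4 does not depend on that size.

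## 8 Conclusion and Future Works

Finiteness of the well-founded model does not make that model computable from the program, and bounded term-size queries are as expressive as computation in the limit. A termination theorem for tabling must therefore also restrict the atoms that turn out to be false, as the hypotheses of Proposition 1 do. For sound LPADs with short clauses, small models do limit the number of models, and we have found the leading term of the exponent.

Two questions remain. One is to characterize the safe programs on which SLG with term-depth abstraction does terminate. The other is whether the bound of Theorem 4 is attained up to a factor $2^{O(k)}$.

## Appendix A. Proof of the Termination Results (Section 3)

We write a configuration of a counter machine as an atom $c_l(x_1,\dots,x_m)$, where $l$ is the current label. An instruction that increments a counter is a transition
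$$c_l(\dots,X,\dots)\Rightarrow c_{l'}(\dots,s(X),\dots).$$
An instruction that tests and decrements a counter is a pair of transitions
$$c_l(\dots,0,\dots)\Rightarrow c_{l'}(\dots,0,\dots),\qquad c_l(\dots,s(X),\dots)\Rightarrow c_{l''}(\dots,X,\dots).$$
The omitted arguments are distinct variables, the same on both sides. The start label is 1, and the label *halt* has no instruction. We assume that a machine clears its counters before halting.

Every c.e. relation is the set of $\bar x$ such that some fixed counter machine halts from $c_1(\bar x,\bar0)$ (Minsky 1967).

The *forward program* of a machine has a clause $B\leftarrow A$ for each transition $A\Rightarrow B$. The *backward program* has the clauses $A\leftarrow B$ and the fact $c_{halt}(\bar0)$. Both are safe.

**Proof of Lemma 1.** For any set $S$, the set $\Gamma(S)$ contains $R$ if $q\notin S$, contains $q$ if $z\notin S$, and contains nothing else. In particular, $\Gamma(\emptyset)=R\cup\{q\}$.

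If $z\in R$, then $\Gamma^2(\emptyset)=\emptyset$. So $\mathit{Tr}=\emptyset$ and $\mathit{Nf}=R\cup\{q\}$.

If $z\notin R$, then $\Gamma^2(\emptyset)=\{q\}=\Gamma(\{q\})$. So $\mathit{Tr}=\mathit{Nf}=\{q\}$. Each body has one literal, so the program is fixed-order dynamically stratified. Put $R$ in stratum 2, $q$ in stratum 1, and all other atoms in stratum 0. The clauses of $D$ respect these strata because $R$ is closed under them. The other two do so because $a\in R$ and $z\notin R$. ∎

The next lemma gives the upper bounds in Theorems 1 and 3. A *finite pair* of a world is a pair $(K,U)$ of finite sets of ground atoms with $\Gamma(K)=U$ and $\Gamma(U)=K$.

**Lemma 2.** Let $T$ be a safe LPAD.

1. Given finite $K$ and $U$, one can compute a finite set of ground clauses and decide, from the choices of a world on these clauses, whether $(K,U)$ is a finite pair of that world.
2. In a world with a finite well-founded model, an atom $A$ is not true iff some finite pair $(K,U)$ has $A\notin K$.

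*Proof.* Let $G$ be the set of ground clauses whose positive body atoms all lie in $K\cup U$. By safety, $G$ is finite and computable. Let $\Gamma_G$ be the operator of the part of the world that comes from $G$.

If $\Gamma(K)=U$, every clause used to derive $U$ comes from $G$, so $\Gamma_G(K)=U$. If $\Gamma_G(K)=U$, then $U$ is derivable in the whole reduct by $K$ and closed under it, so $\Gamma(K)=U$. The same holds with $K$ and $U$ exchanged. This proves item 1.

For item 2, $(\mathit{Tr},\mathit{Nf})$ is a finite pair. In any finite pair, $K$ is a fixpoint of $\Gamma^2$ and therefore contains $\mathit{Tr}$. ∎

**Proof of Theorem 1.** Take a machine with a $\Sigma^0_1$-complete halting set. Let $P_x$ be its forward program together with
$$c_1(x,\bar0)\leftarrow\neg q.\qquad q\leftarrow\neg c_{halt}(\bar0).$$
Item 3 is immediate. The grounding of $P_x$ has the form $D[a,z]$, where $R$ is the set of configurations in the run on $x$.

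If the machine halts, then $R$ is finite and contains $z$. By Lemma 1 the model is finite and $q$ is undefined. Otherwise $z\notin R$, and case 1 of the lemma applies. This proves finiteness and items 1 and 2.

For the converse, enumerate the finite pairs and apply Lemma 2. ∎

**Proof of Corollary 1.** The numbers $x$ for which the procedure reports that $q$ is true form a c.e. subset of the set in item 1. That set is not c.e., so the difference is infinite. On the difference, the procedure can give no answer. This contradicts (T2).

For (T1), consider the procedure that enumerates all depth bounds and all finite SLG evaluations of the query. It reports "true" when one of them yields an unconditional answer for the query. SLG with abstraction is correct for the well-founded semantics (Chen and Warren 1996; Riguzzi and Swift 2014), so the procedure is never wrong.

In item 2, the query $q$ is bounded term-size. It cannot flounder, since the negative literals are ground. By (T1) the procedure would answer for all these programs, a contradiction. ∎

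**Proof of Proposition 1.** For a safe program and a finite set $S$, bottom-up evaluation computes $\Gamma(S)$ and stops whenever $\Gamma(S)$ is finite. If the program is stratified, we apply bottom-up evaluation stratum by stratum in the usual way. This settles (a).

Otherwise, compute the least model $K_0$ of the clauses without negation. Then compute $K_{i+1}=\Gamma^2(K_i)$ until $K_{i+1}=K_i$, and return $(K_i,\Gamma(K_i))$. Every value of $\Gamma$ contains $K_0$, so $K_0\subseteq K_1\subseteq\dots\subseteq\mathit{Tr}$. Any returned pair is therefore $(\mathit{Tr},\mathit{Nf})$.

Suppose that $K_0$ and $\mathit{Tr}$ agree on the negated atoms. Then $\Gamma(K_0)=\mathit{Nf}$ and $K_1=\mathit{Tr}$, so the procedure stops when $\mathit{Nf}$ is finite. It remains to check this agreement.

In case (b), the negated atoms lie in the lower stratum, which is defined without negation.

In case (c), let $a$ be the negated atom. If $a\in K_0$, then $a\in\mathit{Tr}$. If $a\notin\Gamma(\emptyset)$, then $a$ is in neither set. In the remaining case, $\Gamma(K_0)=\Gamma(\emptyset)$ contains $a$. Then $\Gamma^2(K_0)=K_0$, so $\mathit{Tr}=K_0$. ∎

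## Appendix B. Proof of the Theorem on Queries (Section 4)

In a backward program, each ground atom heads at most one ground clause. So the search space of a configuration is its run. If the run reaches $c_{halt}(\bar0)$, it is finite and all its atoms are true. Otherwise all its atoms are false. Either way, the query is bounded term-size.

Adding the clause $q(N)\leftarrow c_1(N,\bar0)$ thus defines any given c.e. set, with all ground queries bounded term-size. Definite programs define only c.e. sets. This proves the last claim of Theorem 2. The implication $3\Rightarrow2$ is trivial.

**Proof of $1\Rightarrow3$.** By the limit lemma (Shoenfield 1959), a set is $\Delta^0_2$ iff its characteristic function is $\lim_t g(n,t)$ for a computable $g$ with values in $\{0,1\}$. Take such a $g$ for $S$, with $g(n,0)=0$. Define two c.e. relations:

- $\mathit{Up}(n,t)$ holds if $g(n,t)=0$ and $g(n,t+1)=1$;
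- $\mathit{Down}(n,t)$ holds if $g(n,u)=1$ and $g(n,u+1)=0$ for some $u>t$.

Since $g(n,\cdot)$ converges, each holds for only finitely many $t$ when $n$ is fixed.

If $n\in S$, the last $t$ with $g(n,t)=0$ satisfies $\mathit{Up}$ but not $\mathit{Down}$. If $n\notin S$, then $\mathit{Up}(n,t)$ implies $\mathit{Down}(n,t)$.

Take the backward programs of machines for $\mathit{Up}$ and $\mathit{Down}$, with disjoint predicates $c_l$ and $d_l$. Add
$$q(N)\leftarrow c_1(N,Y,\bar0),\ \neg d_1(N,Y,\bar0).$$
All ground terms are numerals, so this safe stratified program defines $S$. It is fixed-order dynamically stratified: the first step of the iteration decides all machine atoms, and the second decides the remaining atoms $q(n)$.

The search space of $q(n)$ consists of $q(n)$ and the runs from $c_1(n,t,\bar0)$ and $d_1(n,t,\bar0)$ for all $t$. Only finitely many of these runs halt, and the others contain no true atom. Hence $q(n)$ is bounded term-size.

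**Proof of $2\Rightarrow1$.** Let $P^L$ be the finite set of ground instances in which all atoms have size at most $L$. The value of $q(n)$ in $P^L$ is computable from $n$ and $L$. By the limit lemma, it suffices to show that this value is correct for all large $L$.

Fix $n$. Restrict both the full grounding and $P^L$ to the clauses with head in the search space of $q(n)$. This changes the value of $q(n)$ in neither. Write $\Gamma,\mathit{Tr}$ and $\Gamma_L,\mathit{Tr}_L$ for their operators and true atoms. Then $\mathit{Tr}$ is finite, $\Gamma(\mathit{Tr})=\mathit{Tr}$, and $\Gamma_L(X)\subseteq\Gamma(X)$ for all $X$.

Let $K_0=\emptyset$ and $K_{i+1}=\Gamma^2(K_i)$. Since $\mathit{Tr}$ is finite, $K_m=\mathit{Tr}$ for some $m$. Each $K_{i+1}$ is derived by finitely many clauses. So for all large $L$,
$$\Gamma_L(\Gamma(K_i))=K_{i+1}\qquad(i<m).$$
Fix such an $L$. If $K_i\subseteq\mathit{Tr}_L$, then $\Gamma_L(\mathit{Tr}_L)\subseteq\Gamma(K_i)$, and applying $\Gamma_L$ gives $\mathit{Tr}_L\supseteq K_{i+1}$. By induction, $\mathit{Tr}\subseteq\mathit{Tr}_L$. Therefore
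$$\mathit{Tr}\subseteq\mathit{Tr}_L\subseteq\Gamma_L(\mathit{Tr}_L)\subseteq\Gamma(\mathit{Tr})=\mathit{Tr},$$
and the two well-founded models coincide. ∎

## Appendix C. Proof of the Theorem on Probabilities (Section 5)

**Proof of $2\Rightarrow1$.** By Lemma 2, we can enumerate finite sets of atomic choices such that $q$ is not true in a world iff the world contains one of them. The probability of containing none of the sets listed by stage $t$ is a computable rational. These rationals decrease to $P(q)$.

**Proof of $1\Rightarrow2$.** Let $a_1\le a_2\le\dots$ be computable rationals with limit $1-r$. Consider a counter machine with an extra instruction that jumps to one of two labels according to a fair coin. In round $t$ it tosses a bit $\beta_t$, and halts if
$$2^{-t}+\sum_{i\le t}\beta_i2^{-i}\le a_t.$$
Put $\rho=\sum_i\beta_i2^{-i}$. The machine halts if $\rho<1-r$, and only if $\rho\le1-r$. Its halting probability is thus $1-r$.

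We let one counter hold $t$ during the $t$-th toss, so that no run tosses twice in the same configuration. Extend the forward program by representing a toss as
$$c_{l'}(\bar X):\tfrac12\ \vee\ c_{l''}(\bar X):\tfrac12\leftarrow c_l(\bar X).$$
Add $c_1(\bar0)\leftarrow\neg q$ and $q\leftarrow\neg c_{halt}(\bar0)$.

Each world has the form $D[a,z]$, where $R$ is a single run. The tosses of that run use distinct ground clauses, so they are independent and fair. By Lemma 1, each world has a finite model with at most one true atom, and $q$ is true iff the run does not halt. Hence $P(q)=r$. ∎

## Appendix D. Proof of the Counting Theorems (Section 6)

We use the skew set-pair inequality (Frankl 1982). Let $A_1,\dots,A_m$ have size at most $a$, and let $B_1,\dots,B_m$ have size at most $c$. If $A_i\cap B_i=\emptyset$ for all $i$, and $A_j\cap B_i\neq\emptyset$ for all $i<j$, then $m\le\binom{a+c}{a}$.

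**Proof of Theorem 4.** Call a clause *active* in a set $M$ if its body is true in $M$. Since $T$ is sound, a finite set $M$ is the model of a world iff it is a stable model of that world. This amounts to two conditions.

- *Closure:* every clause active in $M$ selects *null* or an atom of $M$.
- *Support:* $M$ can be listed so that each atom is selected by an active clause whose positive body atoms come earlier.

Both depend only on the choices for clauses active in $M$.

Fix a model $M$, a world $w$ with that model, and $|M|$ supporting clauses in $w$. Let $D(M)$ be the set of atoms outside $M$ that occur in heads of clauses active in $M$. Put $\beta=\binom{2k+b}{b}$ and $d=hk\beta$.

*Step 1: $|D(M)|\le d$.* Suppose not. Repeatedly choose an active clause $C$ with a head atom $a_C\in D(M)$ that occurs in the head of no clause chosen earlier. Each choice rules out at most $h$ atoms. So we obtain a set $S_1$ of $k\beta+1$ clauses with distinct atoms $a_C$.

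Given a nonempty $S_i\subseteq S_1$, change $w$ so that each $C\in S_i$ selects $a_C$. Let $M_i$ be the model of the new world.

Some $C_i\in S_i$ is active in $M_i$. Otherwise $M_i$ would satisfy closure and support in $w$ too, giving $M_i=M$, whereas every clause of $S_i$ is active in $M$.

At most $k$ clauses of $S_i$ are active in $M_i$, because their distinct atoms $a_C$ lie in $M_i$. Remove these clauses to obtain $S_{i+1}$. The process lasts at least $\beta+1$ rounds, and $C_j$ is not active in $M_i$ for $i<j$.

Let $A_i$ be the set of body atoms of $C_i$, and let $B_i$ be the symmetric difference of $M$ and $M_i$. Then $|A_i|\le b$ and $|B_i|\le2k$. Since $C_j$ is active in $M$, it is active in $M_i$ iff $A_j\cap B_i=\emptyset$. The set-pair inequality therefore allows at most $\beta$ rounds, a contradiction.

If $T$ is definite, take $\beta=2$ instead. At least $k+1$ clauses of $S_1$ are not supporting clauses. Let each of them select $a_C$. All of $M$ is still derived, and hence so are these $k+1$ atoms, which is impossible.

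*Step 2: counting models.* Build a random world as follows. Mark each atom independently with probability $\lambda=k/(k+d)$, and always mark *null*. Each clause independently selects a uniformly random marked element of its head, or its first element if none is marked.

Let $E_M$ be the event that all atoms of $M$ are marked, no atom of $D(M)$ is marked, and the supporting clauses select the same heads as in $w$.

On $E_M$, each active clause has a marked head element, namely the one it selects in $w$. All its marked head elements are *null* or lie in $M$. So closure and support hold, and $M$ is the model of the random world. The events $E_M$ for different models are therefore disjoint.

Using $(1-\lambda)^d=(1+k/d)^{-d}\ge e^{-k}$ and $1/\lambda=1+h\beta$, we get
$$\Pr(E_M)\ \ge\ \Bigl(\frac{\lambda}{h+1}\Bigr)^{k}(1-\lambda)^d\ \ge\ \frac1N.$$
Hence there are at most $N$ models.

*Step 3: explanations.* Assume separate heads. Let $\kappa_M$ consist of the choices of $w$ for the disjunctive clauses active in $M$. It is finite, because these clauses have disjoint nonempty sets of head atoms within $M\cup D(M)$.

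Every world containing $\kappa_M$ has model $M$. Conversely, take a world with model $M$ and an active disjunctive clause. If one of its head atoms is in $M$, support forces the clause to select that atom. Otherwise closure forces it to select *null*. So the world contains $\kappa_M$.

The sets $\kappa_M$ with $A\in M$ thus form the required covering set for an atom $A$. ∎

**Proof of Theorem 5.** Put $g=\lceil\log k\rceil$ and $t=\lfloor k/(g+b+1)\rfloor$. Call the tuples $u\in\{1,\dots,t\}^b$ *blocks*, and order them lexicographically. Split them into $g$ groups, each of size at least $\lfloor t^b/g\rfloor$. A *slot* is a pair consisting of a group and an index $j\in\{1,\dots,t\}$. Its *candidates* are the atoms $x(u,j)$ with $u$ in that group.

For every block $u$ and index $j$, take the clause
$$x(u,j):\tfrac12\leftarrow\neg\mathit{off}(u_1),\ \neg\mathit{off}(u_1,u_2),\ \dots,\ \neg\mathit{off}(u_1,\dots,u_b).$$
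For all blocks $u'<u$ in the same group and every $j$, take
$$
\begin{aligned}
\mathit{clash}&\leftarrow x(u',j),\ x(u,j).\\
\mathit{off}(u_1,\dots,u_{i-1},v)&\leftarrow x(u',j),\ x(u,j).\qquad(1\le i\le b,\ \ u_i<v\le t)
\end{aligned}
$$
Finally, take $q\leftarrow\neg\mathit{clash}$.

Bodies have at most $b$ literals, and heads are separate. An *off* atom depends only on blocks that precede all the blocks it switches off. So the LPAD is acyclic, and hence sound.

*Each world has at most $k$ true atoms.* Call a block $u$ *bad* if $x(u',j)$ and $x(u,j)$ are both true for some $j$ and some $u'<u$ in the same group. If no block is bad, at most $gt$ candidates are true and no *off* atom is true.

Otherwise let $u$ be the first bad block. Any later block first differs from $u$ by a larger coordinate, so one of its prefixes is switched off. Thus no later candidate is true, and $u$ is the only bad block. There are at most $gt$ true candidates before $u$, at most $t$ in $u$, and at most $b(t-1)$ true *off* atoms.

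In both cases exactly one of $q$ and *clash* is true. The total is at most $(g+b+1)t\le k$.

*There are many models.* Let $X$ contain exactly one candidate from each slot. Let $w_X$ be the world that selects these candidates and selects *null* in all other disjunctive clauses. Its model is $X\cup\{q\}$. The number of such sets $X$ is at least
$$\lfloor t^b/g\rfloor^{gt}=k^{(b-o(1))k},$$
because $t=k^{1-o(1)}$, $g=k^{o(1)}$ and $gt=(1-o(1))k$.

*Each $w_X$ needs its own explanation.* Suppose that an explanation for $q$ is contained in both $w_X$ and $w_Y$, with $X\ne Y$. Consider the world that selects exactly the candidates in $X\cup Y$. On each clause it agrees with $w_X$ or with $w_Y$, so it also contains the explanation. Hence *clash* is false in this world, and so is every *off* atom. All atoms of $X\cup Y$ are then true. Two of them belong to the same slot, which makes *clash* true, a contradiction.

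A covering set for $q$ therefore contains a different explanation for each $X$. ∎
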